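\documentclass[runningheads]{llncs}

\usepackage{times}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{enumitem}

\newtheorem{mytheorem}{Theorem}
\newtheorem{mydefinition}{Definition}
\newtheorem{mylemma}{Lemma}
\newtheorem{mycorollary}{Corollary}
\newenvironment{myproof}{\par\noindent\emph{Proof.}\ }{\hfill$\Box$\par\medskip}

\begin{document}

\title{Almost Envy Freeness with Anti-monotone Valuations \\ for Bads: A Proof without Envy Cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Almost Envy Freeness for Bads without Envy Cycles}
\institute{}

\maketitle

\begin{abstract}
We consider the division of $m$ indivisible bads among $n$ agents with
anti-monotone valuations. It is known that some allocation is envy free up to
some bad (1EF) and has envy at most the largest marginal disvaluation of a bad.
The standard proof rotates bundles along cycles as the bads are allocated. We
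give a proof with \emph{no} envy graph and \emph{no} cycles. One agent at a time
takes her favourite bundle from its holder, and a bundle gains a bad every
\emph{second} time that it is taken. Each bundle then suits its last two holders,
and one hand-back at the end gives the allocation. The process needs at most $2m$
picks, and so $O(mn)$ time with constant-time valuation queries.
\end{abstract}

\section{Introduction}

Tasks, shifts and chores are \emph{bads}: an agent who receives more of them is
no better off. If they cannot be split, envy may be unavoidable, as with two
agents and one task. We may still ask that each agent would envy nobody if she
were relieved of one of her own bads. This property is called 1EF in
\cite{aleksandrov2018}, and EF1 for chores in most later work.

Aleksandrov \cite{aleksandrov2018} studies such proxies of envy freeness for
goods and for bads. His general result for bads assumes only that valuations are
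\emph{anti-monotone}. It states that one can compute in $O(mn^3)$ time an
allocation whose envy is at most the largest marginal disvaluation (Theorem~5
there) and that is 1EF (Corollary~1 there). We give a new proof of both
statements, with $O(mn)$ in place of $O(mn^3)$. His results on welfare efficiency
are separate, and we do not treat them.

The usual approach needs an agent who envies nobody before each bad is allocated,
and it exchanges bundles along cycles to produce one. We avoid this search by
adding a \emph{dummy} agent. There are then $n+1$ agents for $n$ bundles, so
somebody is always empty-handed, and she simply takes her favourite bundle. The
only difficulty is that the dummy may hold a bundle when the bads run out. We
deal with it by adding bads at half speed. Any bundle can then be returned to the
agent from whom it was last taken, and this is enough to remove the dummy.

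\section{Related work}

Lipton et al.\ \cite{lipton2004} introduced envy cycle elimination for goods with
monotone valuations. It was adapted to bads in \cite{aleksandrov2018,aziz2018}.
Bhaskar, Sricharan and Vaish \cite{bhaskar2021} showed that, with bads,
eliminating an arbitrary envy cycle can destroy 1EF. The step from bounded envy
to 1EF in \cite{aleksandrov2018} does not account for this. They repaired the
method with \emph{top-trading} cycles. Theirs is the closest work, and the
simplest earlier proof that we know. Sun and Li \cite{sun2026} obtain even
connected bundles, by a non-constructive argument in the Simmons--Su framework.
For goods, Suksompong \cite{suksompong2026} implements envy cycle elimination in
$O(mn)$ time, with a stack and an amortized analysis.

The top-trading proof is an induction over partial 1EF allocations. If every
agent is envious, it lets each one point to the holder of her favourite bundle,
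finds a cycle and rotates the bundles on it. It checks that the rotation keeps
1EF and creates an envy free agent, and that giving her the next bad keeps 1EF as
well. That proof is already short. Ours is simpler in that the graph, the cycle,
the rotation and the induction all disappear. What remains is one loop with no
inner search beyond an agent's own choice, one line of inequalities
(Lemma~\ref{lem:two}) and the fact that a displaced agent moves after the agent
who displaced her (Lemma~\ref{lem:back}). The cost is a dummy agent and one
parity bit per bundle. Unlike top trading, our algorithm starts from empty
bundles and is not a way to extend a given partial allocation.

Several of our ingredients come from elsewhere. Letting an unassigned agent take
her best object and make it less attractive is the basic move of the auctions of
Demange, Gale and Sotomayor \cite{demange1986} and Bertsekas
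\cite{bertsekas1988}. Our hand-back follows last-exit pointers, as in the proof
of the Markov chain tree theorem in \cite{anantharam1989}. Arunachaleswaran,
Barman and Rathi \cite[Lemma~1]{arunachaleswaran2019} similarly shift goods along
an acyclic system of back-ups. Divisions with one more agent than bundles are due
to Meunier and Su \cite{meunier2019}, whose topological theorem is applied to
additive bads in \cite{lin2026}. We have not seen the rule of adding a bad at
every second pick, or the resulting proof, in earlier work. The proof relies on
none of the cited results.

\section{Preliminaries}

Let $N=\{1,\ldots,n\}$ be the agents and let $O$ be a set of $m\geq 1$ bads.
Agent $i$ has a valuation $u_i:2^O\rightarrow\mathbb{R}_{\leq 0}$ with
$u_i(\emptyset)=0$. It is \emph{anti-monotone}, that is, $u_i(S)\geq u_i(T)$
whenever $S\subseteq T$. Valuations may be distinct and non-additive, and may
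have zero marginals. As usual, evaluating a bundle and comparing two values take
constant time. An \emph{allocation} $A=(A_1,\ldots,A_n)$ is a partition of $O$
into possibly empty bundles, where $A_i$ goes to agent $i$.

\subsubsection{Envy freeness proxies}
Agent $i$ \emph{envies} agent $j$ if $u_i(A_i)<u_i(A_j)$. The \emph{maximum envy}
of $A$ is $e(A)=\max_{i,j\in N}\,(u_i(A_j)-u_i(A_i))$. We compare it with the
largest marginal disvaluation
\[
\alpha=\max\{u_i(S)-u_i(S\cup\{o\}) : i\in N,\ S\subseteq O,\ o\in O\}\geq 0 .
\]

\begin{mydefinition} $($\emph{1EF allocation}$)$
We call $A$ \emph{1EF} if, whenever $i$ envies $j$, some $o\in A_i$ satisfies
$u_i(A_i\setminus\{o\})\geq u_i(A_j)$.
\end{mydefinition}

The definition in \cite{aleksandrov2018} also asks that removing $o$ strictly
helps agent $i$. This is automatic if $i$ envies $j$. If she does not, then any
bad whose removal strictly helps her will do. We cannot require that such a bad
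exists in that case, since all valuations might be zero.

\section{Algorithm}

Add a dummy agent $0$ with any anti-monotone valuation, say $u_0\equiv 0$. The
\emph{Takeover algorithm} grows $n$ bundles $B_1,\ldots,B_n$. At the start they
are empty, agent $k\in N$ holds $B_k$, and agent $0$ is \emph{free}, meaning that
she holds no bundle.

\begin{itemize}[topsep=2pt]
\item \emph{Picks}: while some bad is unallocated, the free agent picks a bundle
that she values most, with ties broken arbitrarily. She takes it from its holder,
who becomes the free agent. If this is the first, third, fifth, \ldots\ time that
\emph{this bundle} is picked, any one unallocated bad is added to it.
\item \emph{Hand-back}: put $i_0=0$. As long as $i_r$ holds a bundle, let
$i_{r+1}$ be the agent from whom she took it. Then pass each of these bundles
back from $i_r$ to $i_{r+1}$. All other bundles stay with their holders.
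\end{itemize}

\section{Fair division with bads}

\subsection{1EF and bounded envy}

A bundle with $b$ bads has been picked at most $2b$ times. Hence the picks stop,
and there are at most $2m$ of them. From now on, $B_1,\ldots,B_n$ are the final
bundles, and holders are those just before the hand-back. If a bundle has been
picked, its \emph{previous holder} is the agent displaced by its last pick.

\begin{mylemma}\label{lem:two}
If $i$ is the holder or the previous holder of $B_k$, then there is
$S\subseteq B_k$ with $|B_k\setminus S|\leq 1$ and $u_i(S)\geq u_i(B_l)$ for all
$l$.
\end{mylemma}

\begin{myproof}
Let $B'_1,\ldots,B'_n$ be the bundles that $i$ saw when she last picked bundle
$k$, or the initial empty bundles if she never picked it. By her choice and by
anti-monotonicity,
\[
u_i(B'_k)\geq u_i(B'_l)\geq u_i(B_l)\qquad\text{for all } l .
\]
From that moment on, bundle $k$ was picked at most twice: by $i$ and by her
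successor. Only one of two consecutive picks of a bundle adds a bad. So we can
take $S=B'_k$.
\end{myproof}

\begin{mylemma}\label{lem:back}
The hand-back is well defined and leaves each agent in $N$ with exactly one
bundle.
\end{mylemma}

\begin{myproof}
Each $i_r$ has been free at some time. So if she holds a bundle, she got it by
her last pick, and that pick made $i_{r+1}$ free. Therefore $i_{r+1}$ either is
still free or made her own last pick \emph{later} than $i_r$ did. It follows that
$i_0,i_1,\ldots$ are distinct and end with the free agent. Passing the bundles
one step along this sequence leaves exactly $i_0=0$ without a bundle.
\end{myproof}

\begin{mytheorem}\label{thm:main}
With anti-monotone valuations, the \emph{Takeover algorithm} returns in $O(mn)$
time a 1EF allocation $A$ with $e(A)\leq\alpha$.
\end{mytheorem}

\begin{myproof}
By Lemma~\ref{lem:back}, the output $A$ is an allocation. Each agent $i$ is the
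holder or the previous holder of $A_i$, so Lemma~\ref{lem:two} gives a set
$S\subseteq A_i$. If $i$ envies $j$, then $u_i(S)\geq u_i(A_j)>u_i(A_i)$. Hence
$S=A_i\setminus\{o\}$ for some $o\in A_i$, which proves 1EF, and
$u_i(A_j)-u_i(A_i)\leq u_i(S)-u_i(A_i)\leq\alpha$. Finally, the hand-back and
each of the at most $2m$ picks take $O(n)$ time.
\end{myproof}

For an illustration, consider 2 agents with additive valuations $-1,-2,-3,-1$ and
$-2,-1,-3,-1$ for the bads $o_1,\ldots,o_4$. Let the dummy always pick $B_1$.

\begin{center}
\setlength{\tabcolsep}{7pt}
\begin{tabular}{l|cccccc}
free agent      & $0$   & $1$   & $2$   & $1$   & $0$   & $1$   \\
bundle picked   & $B_1$ & $B_2$ & $B_2$ & $B_1$ & $B_1$ & $B_2$ \\
bad added       & $o_1$ & $o_2$ & --    & --    & $o_3$ & $o_4$ \\
agent displaced & $1$   & $2$   & $1$   & $0$   & $1$   & $2$
\end{tabular}
\end{center}

\noindent The dummy hands $B_1=\{o_1,o_3\}$ back to agent 1, who hands
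$B_2=\{o_2,o_4\}$ back to agent 2. Agent 2 envies nobody. Agent 1 envies agent 2,
but not after $o_3$ is removed.

\subsection{1EF with a spare agent}

The dummy could just as well be a real agent. This gives a stronger statement in
the spirit of \cite{meunier2019}, which is not needed for
Theorem~\ref{thm:main}.

\begin{mycorollary}\label{cor:spare}
With $n+1$ agents and anti-monotone valuations, we can split the bads into $n$
bundles in $O(mn)$ time so that, whichever agent leaves, these bundles can be
assigned to the other $n$ agents to form a 1EF allocation.
\end{mycorollary}

\begin{myproof}
Name the agents $0,\ldots,n$, run the picks and let agent $x$ leave. If $x$ has
been free at some time, start the hand-back at $i_0=x$. The arguments above apply
unchanged. Otherwise, the bundle of $x$ was never picked and is empty. Give it to
the free agent, who then envies nobody, and apply Lemma~\ref{lem:two} to the
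other holders.
\end{myproof}

\section{Conclusions}

We reproved that, with anti-monotone valuations for bads, there is a 1EF
allocation whose envy is at most the largest marginal disvaluation. The proof
replaces cycle elimination by a single sequence of picks and a single hand-back.
It also shows that it suffices to ask at most $2m$ times for an agent's favourite
bundle, and that the same bundles serve any $n$ out of $n+1$ agents. The
algorithm comes with no guarantee of Pareto efficiency or of envy freeness up to
\emph{any} bad.

\end{document}
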